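\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Loro}[2]{\langle #1,#2\rangle_L}
\newcommand{\shell}{\mathcal{K}}
\newcommand{\score}{\mathsf{s}}
\newcommand{\info}{\mathcal{I}}
\newcommand{\eff}{\mathcal{I}_{\alpha\alpha\cdot\beta}}
\newcommand{\T}{\mathsf{T}}
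\newcommand{\vt}{\vartheta}

\begin{document}

\title{A Short Proof of Local Asymptotic Minimaxity for Profile Likelihood in Hyperbolic Wrapped Normal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the shell-constrained profile maximum likelihood estimator of location in the anisotropic hyperbolic wrapped normal model is locally asymptotically minimax under squared geodesic loss. The theorem is due to You (2026), who assumes that the Fisher information is nonsingular and, for untruncated loss, that the scaled losses are uniformly integrable. Our proof needs neither assumption. It rests on one random variable $W$, the $C^2$ distance on a fixed cube between the average log-likelihood and its mean. Although the location ranges over a noncompact space, for every sample the estimation error is at most $CW$ and the error of its linear approximation is at most $CW^2$. The elementary bound $\E W^4=O(n^{-2})$ then gives strong consistency, asymptotic normality under local alternatives, local asymptotic normality, and convergence of risks. The derivative estimates come from a scaling property of the Lorentz model, and nonsingularity of the information comes from two moment identities.
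\end{abstract}

\section{Introduction}

Hierarchical data are often represented by points of hyperbolic space $\Hh^d$ \citep{nickel}. The hyperbolic wrapped normal (HWN) distribution of \citet{nagano} is a convenient model for such points. It is the image of a centered Gaussian tangent vector under the exponential map, and its parameters are a location $\mu\in\Hh^d$ and a covariance matrix $\Sigma$.

\citet{you} developed the likelihood theory of this family, with the eigenvalues of $\Sigma$ confined to a compact interval. That theory culminates in the local asymptotic minimaxity of the profile maximum likelihood estimator (MLE) of $\mu$ (Theorems~6.3 and~6.5 there). The proof has several stages. Derivatives of the log-density are bounded by differentiating the Riemannian distance three times. Uniform laws of large numbers and an argmax argument give consistency. The score equation is expanded at the true parameter, and the argument is repeated under local alternatives. The lower bound is quoted from H\'ajek--Le Cam theory. Two properties of the model remain as hypotheses: nonsingularity of the information, and uniform integrability of the scaled loss.

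This paper replaces the successive limit arguments by two inequalities that hold for every sample. We make the following contributions.

\begin{enumerate}
\item We bound the parameter derivatives of the log-density, of all orders, without computing any of them. The log-density is built from three functions whose parameter derivatives do not change when the observation is rescaled in $\R^{d+1}$, so compactness suffices (Lemma~\ref{lem:envelope}).
\item We recover $(\mu,\Sigma)$ from two moments. This proves identifiability and nonsingularity of the information together (Lemma~\ref{lem:separation}).
\item We bound the error of the MLE by $CW$ and the error of its linearization by $CW^2$, where $\E W^4\le Cn^{-2}$ (Proposition~\ref{prop:key}). No preliminary consistency theorem is needed. There is no exceptional event, so moment bounds pass directly to the estimator, and the constants are locally uniform, so local alternatives need no second argument.
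\item We deduce the minimax theorem for truncated and untruncated loss, assuming only that the true covariance is interior to the constraint set (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\end{enumerate}

No result of \citet{you} is used. Beyond the basic formulas of the Lorentz model and textbook probability, including Lyapunov's central limit theorem, we quote only Anderson's inequality for Gaussian measures of balls.

\paragraph{Related literature.}
The estimator, the parameter chart, and the form of the minimax statements are those of \citet{you}. So are the ideas of obtaining coercivity from the eigenvalue bounds and of comparing geodesic with Euclidean loss through the exponential map. Wrapped distributions on general symmetric spaces are treated by \citet{chevallier}.

The general devices below are also known. Bounding the displacement of an optimizer by quadratic growth and a Lipschitz perturbation is standard in optimization \citep[Sec.~4.4]{bonnans}, and \citet{kuchibhotla} develops deterministic inequalities for smooth M-estimators. Convergence of moments of estimators is studied by \citet{ibragimov}, \citet{nishiyama}, and, for a bounded scalar parameter, \citet{barnes}. The closest method is the quasi-likelihood analysis of \citet{yoshida11,yoshida21}, from which we take the use of a Sobolev inequality to bound moments of suprema. That analysis passes through large deviation inequalities for the likelihood ratio field, which we do not need. Estimating a location by the normalized ambient mean is familiar from the hyperboloid distribution \citep{jensen}. Finally, our proof of the lower bound is the classical Bayes argument \citep{hajek,ibragimov}, written out for completeness. What we add is the treatment of the HWN model in items 1--3, which lets one moment bound on a fixed cube control the global maximizer.

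\medskip
Section~\ref{sec:model} sets up the model and the estimator, and Section~\ref{sec:prelim} states three lemmas. Section~\ref{sec:expansion} gives the two inequalities and their first consequences. Section~\ref{sec:minimax} treats minimaxity. Proofs appear in the Appendix.

\section{The model and the estimator}
\label{sec:model}

\subsection{Lorentz geometry}

Fix $d\ge2$. Write points of $\R^{d+1}$ as $x=(x^0,\bar x)$, put $\Loro{x}{y}=-x^0y^0+\bar x^\top\bar y$, and let
\[
\Hh^d=\{x:\Loro{x}{x}=-1,\ x^0>0\},\qquad o=(1,0).
\]
The geodesic distance $\rho$ satisfies $\cosh\rho(x,y)=-\Loro{x}{y}$. The exponential map at $\mu$ and the parallel transport from $T_o\Hh^d=\{0\}\times\R^d\cong\R^d$ to $T_\mu\Hh^d$ are
\[
\Exp_\mu(v)=\cosh\norm{v}\,\mu+\frac{\sinh\norm{v}}{\norm{v}}\,v,
\qquad
PT_{o\to\mu}v=v+\frac{\Loro{\mu}{v}}{1-\Loro{o}{\mu}}(o+\mu).
\]
Here and below, ratios such as $\sinh r/r$ are extended to $r=0$ by continuity. The map $\Exp_\mu$ is a diffeomorphism onto $\Hh^d$, with inverse $\Log_\mu$.

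In polar coordinates about $\mu$ the metric is $dr^2+\sinh^2 r\,d\omega^2$. Thus $\Exp_\mu$ has Jacobian $(\sinh r/r)^{d-1}$ at radius $r$. It shortens no curve, and it stretches curves in the ball of radius $R$ by a factor of at most $\sinh R/R$. Hence
\begin{equation}
\label{eq:metric}
\norm{u-v}\le\rho(\Exp_\mu u,\Exp_\mu v)\le\frac{\sinh R}{R}\norm{u-v}
\qquad\text{if }\norm{u},\norm{v}\le R.
\end{equation}

\subsection{The wrapped normal density}

Let $L_\mu$ be the matrix with columns $\mu,PT_{o\to\mu}e_1,\dots,PT_{o\to\mu}e_d$. The columns form a Lorentz-orthonormal basis, so $L_\mu$ is invertible, and it depends smoothly on $\mu$.

\begin{definition}[Anisotropic HWN distribution]
For $\mu\in\Hh^d$ and a positive definite $d\times d$ matrix $\Sigma$, the distribution $\mathrm{HWN}_d(\mu,\Sigma)$ is the law of
\begin{equation}
\label{eq:wrap}
X=\Exp_\mu(PT_{o\to\mu}U)=L_\mu\Bigl(\cosh\norm{U},\ \frac{\sinh\norm{U}}{\norm{U}}\,U\Bigr),
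\qquad U\sim N_d(0,\Sigma).
\end{equation}
\end{definition}

Inverting \eqref{eq:wrap} gives $U=\T_\mu(X)$, where
\[
\T_\mu(x)=\frac{\arsinh\norm{\bar y}}{\norm{\bar y}}\,\bar y,\qquad y=L_\mu^{-1}x .
\]
Put $r=\norm{\T_\mu(x)}=\rho(\mu,x)$. By change of variables, the logarithm of the density with respect to Riemannian volume is
\begin{equation}
\label{eq:logdensity}
m_{\mu,\Sigma}(x)=-\frac12\log\det(2\pi\Sigma)-\frac12\T_\mu(x)^\top\Sigma^{-1}\T_\mu(x)-(d-1)\log\frac{\sinh r}{r}.
\end{equation}
This is smooth in $(\mu,\Sigma,x)$, because $\arsinh s/s$ and $\log(\sinh s/s)$ are even real-analytic functions of $s$.

\subsection{The shell-constrained profile estimator}

Fix $0<\lambda_-<\lambda_+<\infty$. The \emph{shell} $\shell$ is the set of symmetric $d\times d$ matrices with all eigenvalues in $[\lambda_-,\lambda_+]$, and $\Theta=\Hh^d\times\shell$. Given $X_1,\dots,X_n$, the profile MLE maximizes
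\[
M_n(\mu,\Sigma)=\frac1n\sum_{i=1}^n m_{\mu,\Sigma}(X_i)
\]
first over $\Sigma\in\shell$ and then over $\mu\in\Hh^d$. This is the same as maximizing jointly over $\Theta$. We let $(\hat\mu_n,\hat\Sigma_n)$ be any measurable choice of maximizer.

Throughout, we fix $\mu_0\in\Hh^d$ and $\Sigma_0\in\mathrm{int}(\shell)$. We make no other assumption.

\section{Analytic preliminaries}
\label{sec:prelim}

Identify $T_{\mu_0}\Hh^d$ isometrically with $\R^d$, and use the global chart
\[
\vt=(\alpha,\beta)=\bigl(\Log_{\mu_0}\mu,\ \vech(\log\Sigma)\bigr)\in\R^p,
\qquad p=d+d(d+1)/2,
\]
where $\vech$ lists the entries on and below the diagonal. Its inverse is written $\vt\mapsto(\mu(\vt),\Sigma(\vt))$. The points $\vt_0$ and $\hat\vt_n=(\hat\alpha_n,\hat\beta_n)$ correspond to $(\mu_0,\Sigma_0)$ and $(\hat\mu_n,\hat\Sigma_n)$. In this chart $\Theta$ is the product of $\R^d$ with a compact set, and $\vt_0$ is an interior point of $\Theta$.

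We use $\vt$ for the parameter generating the i.i.d.\ sample, and $t$ for the argument of the likelihood. The symbols $\nabla$ and $\partial^\gamma$ denote derivatives in $t$. The law $P_\vt$ has density $p_\vt=e^{m_\vt}$, and we set
\[
\score_t=\nabla m_t,\qquad
\info(\vt)=\E_\vt[\score_\vt(X)\score_\vt(X)^\top],\qquad
M_\vt(t)=\E_\vt m_t(X).
\]
Constants $C$ may change from line to line. They never depend on $n$ or on the sample.

\subsection{Derivative envelopes by scaling}

The first lemma supplies all the integrability that we need.

\begin{lemma}[Envelopes]
\label{lem:envelope}
For every compact $Q\subset\R^p$ and multi-index $\gamma$ there is a constant $C$ such that, for all $t\in Q$ and $x\in\Hh^d$,
\[
|\partial^\gamma m_t(x)|\le C\{1+\rho(\mu_0,x)^2\},
\qquad
p_t(x)\le C\exp\{-\rho(\mu_0,x)^2/C\}.
\]
\end{lemma}

The volume element $\sinh^{d-1}r\,dr\,d\omega$ grows only exponentially. Therefore every moment of $\partial^\gamma m_t(X)$ under $P_\vt$ is bounded for $(\vt,t)$ in a compact set. For the same reason, dominated convergence lets us differentiate $M_\vt(t)=\int m_tp_\vt$ under the integral sign, any number of times in $(\vt,t)$. This also applies to $\int fp_\vt$ whenever $f$ has \emph{exponential growth}, meaning $|f(x)|\le Ce^{C\rho(\mu_0,x)}$. Differentiating $\int p_\vt=1$ once and twice gives
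\begin{equation}
\label{eq:bartlett}
\nabla M_\vt(\vt)=\E_\vt\score_\vt(X)=0,
\qquad
\nabla^2M_\vt(\vt)=-\info(\vt).
\end{equation}
In particular, $\info$ is continuous.

\subsection{Identifiability and information}

The next lemma shows that the population criterion falls off quadratically from its maximum.

\begin{lemma}[Quadratic separation]
\label{lem:separation}
The HWN family is identifiable, and $\info(\vt)$ is positive definite for every $\vt$. For every closed cube $Q\subset\R^p$ there is $\kappa>0$ such that
\begin{equation}
\label{eq:separation}
M_\vt(\vt)-M_\vt(t)\ge\kappa\norm{t-\vt}^2,\qquad \vt,t\in Q.
\end{equation}
\end{lemma}

\subsection{A single measure of sampling error}

Given a closed cube $Q$ and $\vt\in Q$, put $G=M_n-M_\vt$ and
\begin{equation}
\label{eq:W}
W=W_n(\vt)=\max_{t\in Q}\bigl\{|G(t)|+\norm{\nabla G(t)}+\norm{\nabla^2G(t)}\bigr\},
\end{equation}
with the operator norm on matrices. Smoothness of $M_\vt(t)$ and \eqref{eq:bartlett} give
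\begin{equation}
\label{eq:hessian}
\norm{\nabla^2M_n(t)+\info(\vt)}\le W+C\norm{t-\vt},\qquad \vt,t\in Q.
\end{equation}
The following bound takes the place of the uniform laws of large numbers.

\begin{lemma}[Fourth moment]
\label{lem:W}
For every closed cube $Q$ there is a constant $C$ such that $\E_\vt W_n(\vt)^4\le Cn^{-2}$ for all $n\ge1$ and $\vt\in Q$.
\end{lemma}

\section{Existence, consistency, and asymptotic normality}
\label{sec:expansion}

Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $\vt_0$ lies in the interior of $\Theta$. Let $\mathcal N$ be the closed ball of radius $\delta$ about $\vt_0$. The central step is the next proposition, which is deterministic. Note that $W$ involves the likelihood only on a fixed cube, whereas the maximizer may lie anywhere in $\Theta$.

\begin{proposition}[Error bounds for every sample]
\label{prop:key}
For every sample, $M_n$ attains its maximum on $\Theta$. Moreover, there are a closed cube $Q\supset\mathcal N$ and a constant $C$ such that, for every $n$, every sample, every maximizer $\hat\vt_n$, and every $\vt\in\mathcal N$,
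\begin{align}
\norm{\hat\vt_n-\vt}&\le C\,W_n(\vt),\label{eq:first}\\
\norm{\hat\vt_n-\vt-\info(\vt)^{-1}\nabla M_n(\vt)}&\le C\,W_n(\vt)^2.\label{eq:second}
\end{align}
\end{proposition}

From now on $Q$ is this cube. Write $\info_0=\info(\vt_0)$, let $Y\sim N_p(0,\info_0^{-1})$, and let $Z$ consist of the first $d$ coordinates of $Y$. Partitioning $\info_0$ according to $(\alpha,\beta)$ and inverting blockwise, we have
\[
Z\sim N_d(0,\eff^{-1}),\qquad
\eff=\info_{\alpha\alpha}-\info_{\alpha\beta}\info_{\beta\beta}^{-1}\info_{\beta\alpha}.
\]
Combining the proposition with Lemma~\ref{lem:W} gives the limit theory at fixed and moving parameters at once.

\begin{corollary}[Consistency, normality, and moments]
\label{cor:limit}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under i.i.d.\ sampling from $P_{\vt_0}$, $\hat\vt_n\to\vt_0$ almost surely.
\item Let $\vt_n\in\mathcal N$ tend to $\vt_0$, and put $V_n=\sqrt n(\hat\vt_n-\vt_n)$. Under $P_{\vt_n}^n$,
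\[
V_n=\info(\vt_n)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\score_{\vt_n}(X_i)+o_P(1)\ \Rightarrow\ Y,
\qquad
\sup_n\E_{\vt_n}\norm{V_n}^4<\infty.
\]
\end{enumerate}
\end{corollary}

\section{Local asymptotic minimaxity}
\label{sec:minimax}

For $h=(h_\alpha,h_\beta)\in\R^p$, let $\vt_{n,h}=\vt_0+h/\sqrt n$. Its location is $\mu_{n,h}=\Exp_{\mu_0}(h_\alpha/\sqrt n)$, and $\E_{n,h}$ denotes expectation under $P_{\vt_{n,h}}^n$. We consider the losses $A\wedge n\rho^2$ for $0\le A\le\infty$. The case $A=\infty$ is untruncated squared geodesic loss.

\subsection{Local asymptotic normality}

The log-likelihood ratio and the normalized score are
\[
\Lambda_n(h)=n\{M_n(\vt_{n,h})-M_n(\vt_0)\},\qquad \Delta_n=\sqrt n\,\nabla M_n(\vt_0).
\]
Fix $c<\infty$. Once $c/\sqrt n\le\delta$, Taylor's formula and \eqref{eq:hessian} give
\begin{equation}
\label{eq:lan}
\varepsilon_n:=\sup_{\norm{h}\le c}\Bigl|\Lambda_n(h)-h^\top\Delta_n+\tfrac12h^\top\info_0h\Bigr|
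\le\frac{c^2}{2}\Bigl\{W_n(\vt_0)+\frac{Cc}{\sqrt n}\Bigr\}.
\end{equation}
Under $P_{\vt_0}^n$, Lemma~\ref{lem:W} shows that $\varepsilon_n\to0$ in probability, and the central limit theorem shows that $\Delta_n\Rightarrow\info_0Y\sim N_p(0,\info_0)$. This is local asymptotic normality, uniformly over bounded $h$.

\subsection{The lower bound}

Averaging the risk over a large ball of local parameters and applying \eqref{eq:lan} gives the H\'ajek--Le Cam bound.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
For every sequence of $\Hh^d$-valued estimators $\tilde\mu_n$ and every $0\le A\le\infty$,
\[
\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{\norm{h}\le c}
\E_{n,h}\bigl[A\wedge n\rho(\tilde\mu_n,\mu_{n,h})^2\bigr]
\ \ge\ \E\bigl[A\wedge\norm{Z}^2\bigr].
\]
\end{theorem}

\subsection{Attainment of the bound}

The fourth moment in Corollary~\ref{cor:limit} allows one argument to cover truncated and untruncated loss.

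\begin{theorem}[Local asymptotic minimaxity of the profile MLE]
\label{thm:main}
For every $0\le c<\infty$ and every $0\le A\le\infty$,
\[
\lim_{n\to\infty}\ \sup_{\norm{h}\le c}
\Bigl|\E_{n,h}\bigl[A\wedge n\rho(\hat\mu_n,\mu_{n,h})^2\bigr]-\E\bigl[A\wedge\norm{Z}^2\bigr]\Bigr|=0.
\]
Thus $\hat\mu_n$ attains the bound of Theorem~\ref{thm:lower} for each of these losses. For $A=\infty$ the local asymptotic minimax risk is $\E\norm{Z}^2=\tr(\eff^{-1})$.
\end{theorem}

These two theorems contain Theorems~6.3 and~6.5 of \citet{you}. The nonsingularity required in Assumption~4.3 of that paper always holds, and its uniform integrability hypothesis, Assumption~6.4, can be dropped.

\section{Conclusion}

The minimax theory of the shell-constrained HWN estimator follows from the inequalities \eqref{eq:first} and \eqref{eq:second} and the fourth moment of $W$. The same argument recovers the existence, identifiability, consistency, asymptotic normality, and local asymptotic normality theorems of \citet{you}. It uses derivatives up to order $p+2$, where the original uses three, but the scaling argument treats all orders alike. Our constants come from compactness, and we have not tracked their dependence on the dimension or on the shell.

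\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:envelope}}.
For $t\in Q$, the distance $r=\rho(\mu(t),x)$ differs from $\rho(\mu_0,x)$ by a bounded amount, so it suffices to prove both bounds with $r$ in its place. The bound on $p_t$ follows from \eqref{eq:logdensity} and $\sinh r\ge r$. The derivatives of $m_t(x)$ are bounded on the compact set $\{(t,x):t\in Q,\ r\le1\}$. It remains to treat $r\ge1$.

The vector $y=L_{\mu(t)}^{-1}x$ has $y^0=\cosh r$ and $\norm{\bar y}=\sinh r$. Hence
\begin{equation}
\label{eq:polar}
m_t(x)=-\tfrac12\log\det\{2\pi\Sigma(t)\}-\tfrac12r^2\,\omega^\top\Sigma(t)^{-1}\omega-(d-1)(q-\log r),
\end{equation}
where
\[
r=\log(y^0+\norm{\bar y}),\qquad q=\log\norm{\bar y},\qquad \omega=\bar y/\norm{\bar y}.
\]
These three formulas define smooth functions of $(t,x)$ on the open subset of $\R^p\times\R^{d+1}$ where $y^0>0$ and $\bar y\ne0$. Since $y$ is linear in $x$, multiplying $x$ by a constant $\lambda>0$ adds $\log\lambda$ to $r$ and $q$ and leaves $\omega$ unchanged. Every $t$-derivative of $r$, $q$, or $\omega$ of positive order therefore takes the same value at $(t,x)$ and at $(t,\lambda x)$.

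Given $t\in Q$ and $x\in\Hh^d$ with $r\ge1$, take $\lambda=1/\cosh r$. Then $(t,\lambda x)$ belongs to
\[
\bigl\{(t,L_{\mu(t)}y):\ t\in Q,\ y^0=1,\ \tanh1\le\norm{\bar y}\le1\bigr\},
\]
a fixed compact subset of that open set. So each of these derivatives is bounded. As $r\ge1$ and $\norm{\omega}=1$, the product and chain rules applied to \eqref{eq:polar} give $|\partial^\gamma m_t(x)|\le C(1+r^2)$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:separation}}.
The coordinates of $x\in\Hh^d\subset\R^{d+1}$ are at most $\cosh\rho(o,x)$ in absolute value, so they have exponential growth. By \eqref{eq:wrap}, $X$ is $\cosh\norm{U}\,\mu$ plus an odd function of $U$. Thus $\E_\vt X$ is a positive multiple of $\mu$, and
\begin{equation}
\label{eq:moments}
\mu=\frac{\E_\vt X}{\sqrt{-\Loro{\E_\vt X}{\E_\vt X}}},
\qquad
\Sigma=\E_\vt\bigl[\T_\mu(X)\T_\mu(X)^\top\bigr].
\end{equation}
This proves identifiability.

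Suppose that $v^\top\info(\vt)v=0$ for some $v=(v_\alpha,v_\beta)$. Then $v^\top\score_\vt(X)=0$ almost surely, so every $f$ of exponential growth satisfies
\[
\frac{d}{ds}\Big|_{s=0}\E_{\vt+sv}f(X)=\E_\vt\bigl[f(X)\,v^\top\score_\vt(X)\bigr]=0.
\]
Take $f(x)=x$. By the first identity in \eqref{eq:moments}, $\mu(\vt+sv)$ has derivative zero at $s=0$. The chart is a diffeomorphism, so $v_\alpha=0$. Now $\mu=\mu(\vt+sv)$ does not depend on $s$, and we may take $f=\T_\mu\T_\mu^\top$. The second identity gives $v_\beta=0$ in the same way. Hence $\info(\vt)$ is positive definite.

By \eqref{eq:bartlett} and Taylor's formula, uniformly for $\vt,t\in Q$,
\[
M_\vt(\vt)-M_\vt(t)=\tfrac12(t-\vt)^\top\info(\vt)(t-\vt)+O(\norm{t-\vt}^3).
\]
The least eigenvalue of $\info$ has a positive minimum on $Q$, so \eqref{eq:separation} holds when $\norm{t-\vt}$ is less than some $\eta>0$. On the remaining compact part of $Q\times Q$, the left side is the Kullback--Leibler divergence between two distinct laws. It is positive and continuous there, so \eqref{eq:separation} holds after decreasing $\kappa$.

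\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:W}}.
A smooth function $f$ on a compact interval $J$ satisfies $\max_J|f|\le|J|^{-1}\int_J|f|+\int_J|f'|$. Applying this in each coordinate in turn gives, for smooth $f$ on $Q$,
\[
\max_Q|f|\le C\sum_{\gamma\in\{0,1\}^p}\int_Q|\partial^\gamma f|.
\]
Apply this to $G$ and to its first and second partial derivatives. By H\"older's inequality and Fubini's theorem,
\[
\E_\vt W^4\le C\sum_{|\gamma|\le p+2}\int_Q\E_\vt|\partial^\gamma G(t)|^4\,dt .
\]
For fixed $t$, $\partial^\gamma G(t)$ is the average of the i.i.d.\ centered variables $\xi_i=\partial^\gamma m_t(X_i)-\E_\vt\partial^\gamma m_t(X)$. Expanding the fourth power bounds its fourth moment by $3n^{-2}\E_\vt\xi_1^4$. By Lemma~\ref{lem:envelope}, $\E_\vt\xi_1^4$ is bounded for $\vt,t\in Q$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:key}}.
Let $\vt\in\mathcal N$ and $G=M_n-M_\vt$. No constant below depends on $\vt$.

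\smallskip
\noindent\emph{Step 1: existence and the choice of cube.}
For $t\in\Theta$, formula \eqref{eq:logdensity} gives
\[
m_t(x)\le-\frac d2\log(2\pi\lambda_-)-\frac{\rho(\mu(t),x)^2}{2\lambda_+}.
\]
Add this to the same inequality at $\vt$, use $\rho(\mu(t),\mu(\vt))^2\le2\rho(\mu(t),x)^2+2\rho(\mu(\vt),x)^2$, and average over the sample. The result is
\begin{equation}
\label{eq:coercive}
M_n(t)+M_n(\vt)\le-d\log(2\pi\lambda_-)-\frac{\rho(\mu(t),\mu(\vt))^2}{4\lambda_+},\qquad t\in\Theta.
\end{equation}
So the continuous function $M_n$ tends to $-\infty$ as $\norm{t}\to\infty$ in the closed set $\Theta$, and it attains its maximum.

At a maximizer $t=\hat\vt_n$, the left side of \eqref{eq:coercive} is at least $2M_n(\vt)=2M_\vt(\vt)+2G(\vt)$. Since $M_\vt(\vt)$ is bounded on $\mathcal N$, we obtain $\rho(\hat\mu_n,\mu(\vt))^2\le C(1+|G(\vt)|)$. Also $\norm{\hat\alpha_n}\le\delta+\rho(\hat\mu_n,\mu(\vt))$, and $\hat\beta_n$ lies in a fixed compact set. Writing $e=\hat\vt_n-\vt$, we conclude that
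\begin{equation}
\label{eq:crude}
\norm{e}\le C_0(1+|G(\vt)|).
\end{equation}
No cube has been used in obtaining $C_0$. We now let $Q$ be the closed cube with center $\vt_0$ and half-side $2\delta+2C_0$, and define $W$ by \eqref{eq:W}. Note that $|G(\vt)|\le W$.

\smallskip
\noindent\emph{Step 2: the first inequality.}
If $W>1$, then \eqref{eq:crude} gives $\norm{e}\le2C_0W$. If $W\le1$, it gives $\hat\vt_n\in Q$. In that case \eqref{eq:separation}, the inequality $M_n(\hat\vt_n)\ge M_n(\vt)$, and the mean value theorem yield
\[
\kappa\norm{e}^2\le M_\vt(\vt)-M_\vt(\hat\vt_n)\le G(\hat\vt_n)-G(\vt)\le W\norm{e}.
\]
In both cases $\norm{e}\le C_1W$, where $C_1=\max\{2C_0,1/\kappa\}$. This is \eqref{eq:first}.

\smallskip
\noindent\emph{Step 3: the second inequality.}
Since $\info^{-1}$ is bounded on $\mathcal N$, it suffices to prove $\norm{\nabla M_n(\vt)-\info(\vt)e}\le CW^2$. If $C_1W\le\delta$, then $\norm{\hat\vt_n-\vt_0}\le2\delta$. So $\hat\vt_n$ lies in $Q$ and in the interior of $\Theta$, and $\nabla M_n(\hat\vt_n)=0$. By \eqref{eq:hessian},
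\[
\norm{\nabla M_n(\vt)-\info(\vt)e}
=\Bigl\|\int_0^1\{\nabla^2M_n(\vt+se)+\info(\vt)\}\,e\,ds\Bigr\|
\le(W+C\norm{e})\norm{e}\le CW^2 .
\]
If $C_1W>\delta$, use $\nabla M_n(\vt)=\nabla G(\vt)$, which follows from \eqref{eq:bartlett}. The left side is then at most $W+C\norm{e}\le CW$, and $W\le(C_1/\delta)W^2$. This proves \eqref{eq:second}.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:limit}}.
By \eqref{eq:first} and Lemma~\ref{lem:W}, $\E_\vt\norm{\hat\vt_n-\vt}^4\le Cn^{-2}$ for all $\vt\in\mathcal N$. This is the moment bound in (b). It also shows that $\sum_n\norm{\hat\vt_n-\vt_0}^4$ has finite mean under $\vt_0$, which proves (a).

By \eqref{eq:second}, the remainder in (b) has norm at most $C\sqrt n\,W_n(\vt_n)^2$, whose mean is $O(n^{-1/2})$. The vectors $\score_{\vt_n}(X_i)$, $i\le n$, are i.i.d.\ and centered. Their fourth moments are bounded in $n$, and their covariance $\info(\vt_n)$ tends to $\info_0$. Lyapunov's central limit theorem and Slutsky's lemma give $V_n\Rightarrow Y$.

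\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}.
The limit in $c$ exists by monotonicity. We may assume $A<\infty$, since the case $A=\infty$ follows by monotone convergence. Put $w(z)=A\wedge\norm{z}^2$. The inequality of \citet{anderson} states that a centered Gaussian vector satisfies $\Prob(\norm{b-Z}\le s)\le\Prob(\norm{Z}\le s)$ for all $b\in\R^d$ and $s\ge0$. Hence $\E w(b-Z)\ge\E w(Z)$ for all $b$.

Fix $c>1$, let $B=\{h\in\R^p:\norm{h}\le c\}$ have volume $|B|$, and define
\[
F(\xi)=\inf_{a\in\R^d}\frac1{|B|}\int_Bw(a-h_\alpha)\exp\bigl(h^\top\xi-\tfrac12h^\top\info_0h\bigr)\,dh,\qquad\xi\in\R^p.
\]
This function is finite and nonnegative. It is continuous because $F(\xi')\le e^{c\norm{\xi-\xi'}}F(\xi)$ for all $\xi,\xi'$. Put $a_n=\sqrt n\Log_{\mu_0}\tilde\mu_n$. Use the left inequality of \eqref{eq:metric}, bound the supremum below by the average, and apply \eqref{eq:lan}:
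\[
\sup_{h\in B}\E_{n,h}\bigl[A\wedge n\rho(\tilde\mu_n,\mu_{n,h})^2\bigr]
\ge\E_{n,0}\Bigl[\frac1{|B|}\int_Bw(a_n-h_\alpha)e^{\Lambda_n(h)}\,dh\Bigr]
\ge\E_{n,0}\bigl[e^{-\varepsilon_n}F(\Delta_n)\bigr].
\]
Since $e^{-\varepsilon_n}F(\Delta_n)\Rightarrow F(\info_0Y)$, Fatou's lemma shows that the lower limit in $n$ is at least $\E F(\info_0Y)$.

The density $g$ of $Y$ satisfies $g(y)\exp(h^\top\info_0y-\frac12h^\top\info_0h)=g(h-y)$. Therefore
\[
\E F(\info_0Y)=\frac1{|B|}\int_{\R^p}\inf_{a\in\R^d}\E\bigl[w(a-y_\alpha-Z)\mathbf 1\{y+Y\in B\}\bigr]\,dy .
\]
The integrand is nonnegative. When $\norm{y}\le c-\sqrt c$, it is at least $\E w(Z)-A\,\Prob(\norm{Y}>\sqrt c)$ by Anderson's inequality. Thus
\[
\E F(\info_0Y)\ge(1-c^{-1/2})^p\bigl\{\E w(Z)-A\,\Prob(\norm{Y}>\sqrt c)\bigr\},
\]
and the right side tends to $\E w(Z)$ as $c\to\infty$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}.
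It suffices to prove convergence of the risk along an arbitrary sequence $h_n$ with $\norm{h_n}\le c$. For large $n$, the point $\vt_n=\vt_{n,h_n}$ lies in $\mathcal N$, so Corollary~\ref{cor:limit}(b) applies. Let $V_{n,\alpha}$ be the location part of $V_n$, and put
\[
D_n=\sqrt n\,\rho(\hat\mu_n,\mu_{n,h_n}),\qquad R_n=(\norm{V_n}+c)/\sqrt n .
\]
The points $\hat\mu_n$ and $\mu_{n,h_n}$ lie within distances $R_n$ and $c/\sqrt n\le R_n$ of $\mu_0$, respectively. By \eqref{eq:metric} and by the triangle inequality,
\[
\norm{V_{n,\alpha}}\le D_n\le\frac{\sinh R_n}{R_n}\norm{V_{n,\alpha}},
\qquad
D_n\le\norm{V_n}+2c .
\]
Since $R_n\to0$ in probability and $V_{n,\alpha}\Rightarrow Z$, the two-sided bound gives $D_n\Rightarrow\norm{Z}$. The last inequality shows that $\E_{n,h_n}D_n^4$ is bounded, so the variables $A\wedge D_n^2$ are uniformly integrable, also when $A=\infty$. Hence $\E_{n,h_n}[A\wedge D_n^2]\to\E[A\wedge\norm{Z}^2]$.

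\end{document}
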